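# HIERARCHICAL DIFFUSION WITH LOCAL DENOISERS FOR FERROMAGNETIC FIELDS ON ARBITRARY GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hierarchical diffusion models generate a global state and then complete the sample with a local denoiser. Existing guarantees rely on Gaussian or log-concave structure, decay of correlations, or special geometry. We remove these conditions for ferromagnets: fields on a finite graph with finitely many ordered levels, attractive pair interactions of average strength at most $J$, and arbitrary one-site potentials. The noise is white and all errors are averaged over sites.

On every graph and at every temperature, we construct a denoiser of radius $r$ that, for every noisy input, returns the mean of a law within $2J/r$ nats per site of the exact posterior. Consequently, the localization error of the Bayes denoiser at signal-to-noise ratio $t$ is at most $8\sqrt{J/(rt)}$. With the constructed denoiser, random anchors of density $p$ and radius $O(Jp^{-2}\delta^{-5})$ give Wasserstein error $\delta$. If degrees are bounded and neighboring sites are uniformly coupled, the Laplacian modes below any fixed cutoff form a sufficient global state, with a nonlinear decoder and a radius independent of the size of the graph. On an expander this state is a single number.

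## 1 INTRODUCTION

Generating a large random field by diffusion requires predicting each clean value from a noisy copy of the whole field. Anonymous (2027) propose to divide this task. A first model generates a few global coordinates, either basis coefficients or values at anchor points. A second model completes the field using only a neighborhood of each query. The proposal rests on a structural hypothesis: whatever cannot be decided locally can be summarized in a small global state.

Their localization rates assume a conditionally Gaussian residual, covariance decay and a screening condition. Their generation bound grows exponentially with the Lipschitz constants of the denoiser. These conditions do not cover strongly interacting fields near a phase transition, where a global state is most needed.

Two further difficulties arise for such fields. On a general graph, a ball can have a boundary comparable to its volume, so the field cannot be cut into nearly independent patches. Moreover, a denoiser that is accurate on noisy data may be inaccurate on the states that the sampler visits.

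We resolve both difficulties for ferromagnets. This class contains Ising models with arbitrary external fields, total variation priors, and quantized $\phi^4$ fields. The main observation is that sequential sampling from a ferromagnet is the exact solution of a *convex* control problem. One step of a first-order method for this problem moves information across one edge, and the method converges at a rate that does not depend on the graph.

**Our contributions.** For ferromagnets with average coupling at most $J$, with errors measured per site, we prove the following.

- A denoiser of radius $r$ is accurate on every input, up to a small uniform shift of that input (Theorem 1). The free energy is determined by local statistics up to $2J/r$ (Corollary 2).
- The Bayes denoiser is local on every graph, without Gaussianity, covariance decay or screening (Theorem 3).
- Diffusion with the constructed denoiser is accurate whenever the mean of the field responds little to a small uniform tilt (Theorem 4). Sparse anchors enforce this condition (Corollary 5).
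- Under bounded degree and uniform coupling, the low Laplacian modes are a sufficient global state, and the error of the global stage enters with the absolute constant $2$ (Theorem 7).

## 2 BACKGROUND

**Setup and Notation.** Let $(V,\mathcal E)$ be a finite graph with $m$ sites, and let $N(q,r)$ be the closed ball of radius $r$ about $q$. On $\mathbb R^V$ we use the normalized quantities
$$\operatorname{av}f=\frac1m\sum_q f_q,\qquad \langle f,g\rangle=\operatorname{av}(fg),\qquad \|f\|^2=\langle f,f\rangle,\qquad \|f\|_1=\operatorname{av}|f|.$$
Inequalities, $\vee$, $\wedge$, positive parts and the addition of scalars are coordinatewise. The distance $\mathcal W_1$ between laws of fields uses the cost $\|\cdot\|_1$. On $[0,1]^V$ it dominates the squared $\mathcal W_2$ distance for $\|\cdot\|$. We write $\mathcal L(X)$ for the law of $X$.

**Assumption 1 (Ferromagnet).** *The field $F$ takes values in $\{0,1/K,\dots,1\}^V$ and has law*
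$$\mu(f)=\frac1Z\exp\Big(\sum_q\phi_q(f_q)+\sum_{qq'\in\mathcal E}\phi_{qq'}(f_q,f_{q'})\Big).$$
*The $\phi_q$ are arbitrary real functions, and each $\phi_{qq'}$ has nonnegative mixed second differences. The couplings*
$$J_{qq'}=\phi_{qq'}(1,1)+\phi_{qq'}(0,0)-\phi_{qq'}(0,1)-\phi_{qq'}(1,0)$$
*satisfy $\sum_{\mathcal E}J_{qq'}\le Jm$ for a given $J>0$.*

None of our bounds depends on $m$ or $K$.

**Forward Process.** We index time by the signal-to-noise ratio and set $Y_t=tF+B_t$, where $B$ is an independent standard Brownian motion in $\mathbb R^V$. The posterior given $Y_t=y$ is
$$\mu_{t,y}(f)=\mu(f)\exp\Big(\sum_q\big(y_qf_q-\tfrac t2f_q^2\big)-\psi_t(y)\Big),$$
where $\psi_t$ is the convex normalizing function. The Bayes denoiser is its mean, $d^*(t,y)=\nabla\psi_t(y)$. The law of $Y_t$ has density $e^{\psi_t}$ with respect to $\mathcal N(0,tI)$. Every $\mu_{t,y}$, including those with $t=0$, satisfies Assumption 1 with the same $J$.

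**Standard Facts.** We use four published results.

**(F1)** If $y\le y'$, samples of $\mu_{t,y}$ and $\mu_{t,y'}$ can be coupled so that the first lies below the second (Holley, 1974). Hence $d^*(t,\cdot)$ preserves order and $\psi_t$ is supermodular.

**(F2)** Let $\mathcal F_t$ be generated by $(Y_s)_{s\le t}$ and side information that, jointly with $F$, is independent of $B$. Then $Y_t-\int_0^t\mathbb E[F\mid\mathcal F_s]\,ds$ is an $\mathcal F_t$-Brownian motion (Liptser & Shiryaev, 2001). In particular, the solution of $dY=d^*(t,Y)\,dt+dW$ started from $y$ at time $\epsilon$ has the law of $y+(t-\epsilon)F+B_{t-\epsilon}$ with $F\sim\mu_{\epsilon,y}$.

**(F3)** For a bounded random vector $G$ independent of $B$,
$$I(G;tG+B_t)=\frac m2\int_0^t\mathbb E\big\|G-\mathbb E[G\mid sG+B_s]\big\|^2ds$$
(Guo et al., 2005). For $G=F$ this is equivalent to $\mathbb E\psi_t(Y_t)=\frac m2\int_0^t\mathbb E\|d^*(s,Y_s)\|^2ds$.

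**(F4)** For probability measures $\nu,\pi$ and a $\nu$-integrable function $g$, we have $\mathbb E_\nu g\le \mathrm{KL}(\nu\|\pi)+\log\mathbb E_\pi e^g$ (Donsker & Varadhan, 1975).

**Related Work.** Denoiser locality has been proved for log-concave and Gaussian Markov fields (Gottwald et al., 2025; Kang et al., 2026). Hu et al. (2025) connect its breakdown to phase transitions. El Alaoui & Montanari (2021) prove that local estimators are nearly optimal on amenable graphs. Huang et al. (2026) characterize finite-window masked diffusion for a class of models on sparse random graphs through point-to-set correlations, and give conditions under which every bounded window fails.

For ferromagnetic Ising models, Dembo & Montanari (2010) determine the free energy on locally tree-like graphs with a uniform field. Montanari et al. (2012) identify the two phases on regular tree-like expanders. El Alaoui et al. (2023) combine monotonicity with stochastic localization on $\mathbb Z^d$ under spatial mixing. Our results allow arbitrary graphs, inhomogeneous couplings and fields of mixed sign, and require no mixing.

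The construction has known ingredients. The representation of $\log Z$ by alternating expectations and maxima appears in Hazan & Jaakkola (2012) and underlies the dynamic logit model of Rust (1987). The level-set reduction follows Ishikawa (2003). The iteration and its convergence argument are due to Chambolle & Pock (2011). The locality of maximum flow (Csóka, 2010) is a zero-temperature precedent, and Cetin et al. (2025) apply first-order methods to adapted policies in online packing.

## 3 HIERARCHICAL DIFFUSION WITH A LOCAL DENOISER

### 3.1 From Sequential Sampling to Local Denoising

Encode $f$ by the bits $b_{q,k}=\mathbf 1\{f_q\ge k/K\}$ for $1\le k\le K$. A bit vector is *feasible* if $b_{q,1}\ge\dots\ge b_{q,K}$ for every $q$. Expand each pair potential in its mixed second differences and use $bb'=(b+b'-|b-b'|)/2$. The exponent in Assumption 1 becomes
$$\Theta(b)=\Theta(0)+\sum_i a_ib_i-\sum_{ij}c_{ij}|b_i-b_j|,\qquad c_{ij}>0,\quad 2\sum_{ij}c_{ij}\le Jm.$$
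The last sum runs over pairs of bits at adjacent sites, each pair listed once.

Order the sites, and order the bits within each site by $k$. Give each bit an independent standard logistic variable $\ell_i$. A *policy* is a family of $[0,1]$-valued random variables $u_i$ such that $u_{q,1}\ge\dots\ge u_{q,K}$ and each $u_i$ is a function of $(\ell_j)_{j\le i}$. Policies form a closed convex subset $\mathcal C$ of $L^2$. On this set we maximize the concave functional
$$\Phi(u)=\mathbb E\Big[\Theta(u)+\sum_i\ell_iu_i\Big].$$

Introduce a random dual variable $s_{ij}\in[-1,1]$ for each pair. Put $\rho_i=J/K+\sum_jc_{ij}$, where the sum is over pairs containing $i$, and define
$$Q(u,s)=\sum_{ij}c_{ij}\mathbb E[s_{ij}(u_i-u_j)],\qquad \|u\|_\rho^2=\sum_i\rho_i\mathbb Eu_i^2,\qquad \|s\|_c^2=2\sum_{ij}c_{ij}\mathbb Es_{ij}^2 .$$
Then $\Phi(u)=\min_s\Gamma(u,s)$, where
$$\Gamma(u,s)=\Theta(0)+\sum_i\mathbb E[(a_i+\ell_i)u_i]-Q(u,s).$$
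Starting from $u^0=\frac12$ and $s^0=0$, iterate
$$
\begin{aligned}
u^{n+1}&=\arg\max_{u\in\mathcal C}\ \Gamma(u,s^n)-\tfrac12\|u-u^n\|_\rho^2,\\
s^{n+1}&=\arg\max_{|s_{ij}|\le1}\ Q(2u^{n+1}-u^n,s)-\tfrac12\|s-s^n\|_c^2,
\end{aligned}\tag{1}
$$
and set $\bar u=\frac1r\sum_{n=1}^ru^n$.

**Denoising.** Apply this procedure to the posterior $\mu_{t,y}$, with a uniformly random order of the sites, and define
$$D_r(t,y)_q=\frac1K\sum_{k=1}^K\mathbb E\,\bar u_{q,k}.\tag{2}$$

### 3.2 Hierarchical Diffusion Framework

**Generation.** Given a state $\hat Y_\epsilon$ at time $\epsilon\ge0$, the local stage solves
$$d\hat Y_t=D_r(t,\hat Y_t)\,dt+dW_t\quad(\epsilon\le t\le T),\qquad \hat F=D_r(T,\hat Y_T).\tag{3}$$

**Global encoders.** We treat both kinds of encoder used by Anonymous (2027).

The *anchor encoder* records the values of $F$ on a set $S$. Given these values, the remaining field is a ferromagnet on $V\setminus S$, and we run (3) for it from $\hat Y_0=0$.

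The *basis encoder* uses the graph Laplacian, whose quadratic form is $\sum_{\mathcal E}(f_q-f_{q'})^2$. Fix $\lambda>0$. Let $e_1,\dots,e_L$ be the eigenvectors with eigenvalue below $\lambda$, orthonormal for $\langle\cdot,\cdot\rangle$, and let $\Pi$ project onto their span. The global state is $A_0=S_LF=(\langle F,e_i\rangle)_{i\le L}$, so that $|S_Lf|=\|\Pi f\|$.

To decode this state, define for $g\in\mathbb R^V$ and $\epsilon,\tau>0$
$$R(g)=\Big[\frac{2}{\epsilon m}\mathrm{KL}\big(\mathcal N(\epsilon g,\epsilon I)\,\|\,\mathcal L(Y_\epsilon)\big)\Big]^{1/2},\qquad \mathcal P=\{g\in[0,1]^V:R(g)\le\tau\}.$$
We call the elements of $\mathcal P$ *phases*. They are the profiles that resemble data at very high noise. Let $H(a)$ be the lexicographically first minimizer of $|S_Lg-a|$ over $\mathcal P$. Given a generated global state $\hat A_0$, we start (3) from
$$\hat Y_\epsilon=\epsilon H(\hat A_0)+\sqrt\epsilon\,\zeta,\qquad \zeta\sim\mathcal N(0,I)\text{ independent}.\tag{4}$$

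## 4 THEORETICAL ANALYSIS

Assumption 1 holds throughout, $r\ge1$ is an integer, and $\gamma=2J/r$. Proofs are in Appendix A.

### 4.1 Accuracy on Every Input

**Theorem 1.** *The map $D_r$ is Lipschitz in $(t,y)$, and $D_r(t,y)_q$ depends only on $t$ and on the potentials and inputs in $N(q,r)$. For every $t\ge0$ and every $y\in\mathbb R^V$, the vector $D_r(t,y)$ is the mean of a law $\nu$ satisfying*
$$\mathrm{KL}(\nu\,\|\,\mu_{t,y})\le\gamma m.$$
*Consequently, for every $h>0$,*
$$\big\|(D_r(t,y)-d^*(t,y+h))_+\big\|_1\le\frac\gamma h,\qquad \big\|(d^*(t,y-h)-D_r(t,y))_+\big\|_1\le\frac\gamma h.\tag{5}$$

On a grid, a loss of order $J/r$ is obtained by cutting the graph into boxes. Theorem 1 gives the same order on expanders, where every partition into small pieces cuts a constant fraction of the edges.

**Corollary 2 (Locality of the free energy).** *For given $J$, $K$ and $r$, there is a function $\varphi$ of rooted balls, marked with their potentials, such that*
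$$0\le\frac{\log Z}{m}-\frac1m\sum_q\varphi\big(N(q,r+1)\big)\le\frac{2J}r.$$
*In particular, $m^{-1}\log Z$ converges along every locally convergent sequence of bounded degree ferromagnets whose potentials come from a fixed finite list.*

The order $J/r$ cannot be improved uniformly in $J$. Take $K=1$ and paths of $2r+5$ sites, with pair potentials $-\frac J2|f_q-f_{q'}|$ and potentials $\pm\frac J2(f_q-\frac12)$ at the two ends. The union of a $(+,+)$ path and a $(-,-)$ path has the same balls as the union of two $(+,-)$ paths. Their maximal exponents are $J$ and $0$, so their values of $\log Z$ differ by $J+O(r)$.

### 4.2 Localization Error

Let $d^*_r(q)=\mathbb E[F_q\mid Y_t(N(q,r))]$ be the Bayes denoiser of radius $r$, and let
$$\Delta_{\rm loc}(r,t)=\mathbb E\|d^*_r-d^*(t,Y_t)\|^2.$$

**Theorem 3.** *For every $t>0$,*
$$\Delta_{\rm loc}(r,t)\le\mathbb E\|D_r(t,Y_t)-d^*(t,Y_t)\|_1\le8\sqrt{\frac J{rt}}.$$

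No global state is used here. On average over sites, nonlocal prediction can therefore matter only when $t\lesssim J/r$.

The bound can also be independent of the resolution. For a total variation prior on a $d$-dimensional grid of mesh $a$, with fixed physical radius and noise level, $J\propto a^{d-1}$, $t\propto a^d$ and $r\propto a^{-1}$. The ratio $J/(rt)$ then does not depend on $a$.

### 4.3 Conditional Generation Bound

Define the response to a uniform tilt by
$$\omega_t(y,h)=\operatorname{av}\big[d^*(t,y+h)-d^*(t,y-h)\big].$$

**Theorem 4.** *Run (3) from any $\hat Y_\epsilon=y$. For every $h>0$ and $T>\epsilon$,*
$$\mathcal W_1\big(\mathcal L(\hat F),\mu_{\epsilon,y}\big)\le\omega_\epsilon(y,2h)+\frac{T\gamma}{h^2}+\frac{2\gamma}h+\frac1{\sqrt{T-\epsilon}}.\tag{6}$$

No Lipschitz constant appears. The only term that cannot be reduced by enlarging $T$ and $r$ is the response, which stays large at a first-order transition. The task of the global state is to make it small.

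**Corollary 5.** *Let $p,\delta\in(0,1]$, $T=16/\delta^2$ and $r\ge10^6Jp^{-2}\delta^{-5}$.*

*(i) If each site is an anchor independently with probability $p$, and the anchor values have their true law, then the anchor sampler has $\mathcal W_1$ error at most $\delta$ on average over $S$.*

*(ii) With no global state, the sampler started from a constant $\hat Y_0=z$ generates the tilted law $\mu_{0,z}$ with $\mathcal W_1$ error at most $\delta$ on average over $z\in[0,1]$.*

### 4.4 The Low Modes Are a Sufficient Global State

The number of anchors in Corollary 5 is proportional to $m$. If every edge carries a definite interaction, the geometry can allow a much smaller state.

**Assumption 2 (Uniform coupling).** *All degrees are at most $d_{\max}$. There is $\kappa\in(0,1]$ such that the conditional means $n_q(f)=\mathbb E[F_q\mid F=f\text{ off }q]$ satisfy*
$$n_q(f)-n_q(f')\ge\kappa\,(f_{q'}-f'_{q'})\qquad\text{whenever }f\ge f'\text{ and }qq'\in\mathcal E.$$

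This holds for every bounded degree Ising model with bounded fields and with couplings in a compact subinterval of $(0,\infty)$.

**Proposition 6 (Low modes separate phases).** *Under Assumptions 1 and 2, for every $\beta,\lambda>0$ there is $\tau_0=\tau_0(\beta,\lambda,\kappa,d_{\max})>0$ such that, if $\tau\le\tau_0$ and $\epsilon\le\tau^2$, then*
$$\|g-g'\|_1\le\|\Pi(g-g')\|+\beta\qquad\text{for all }g,g'\in\mathcal P.$$

**End-to-end Bound.**

**Theorem 7.** *For all $\delta\in(0,1]$ and $\lambda>0$ there are $r=r(\delta,\lambda,J,\kappa,d_{\max})$ and $T=T(\delta)$ with the following property. For every field satisfying Assumptions 1 and 2, one can choose $\epsilon$ and $\tau$ so that $\mathcal P$ is nonempty and the sampler (3)–(4) satisfies*
$$\mathcal W_1\big(\mathcal L(\hat F),\mu\big)\le\delta+2\,\mathcal W_2\big(\mathcal L(\hat A_0),\mathcal L(A_0)\big)\tag{7}$$
*for every law of the generated state $\hat A_0$. If the graph is connected with spectral gap at least $\lambda$, then $L=1$ and $A_0=\operatorname{av}F$.*

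Because (7) tolerates errors in $\hat A_0$, the decoder does not depend on information hidden in the fine digits of the global state.

The single coordinate on an expander cannot be dropped. In the strongly coupled zero-field Ising model, $\operatorname{av}F$ is near $0$ or near $1$ with equal probability. A sampler with a fixed initial profile, a fixed time horizon and a denoiser that is Lipschitz uniformly in $m$ has $\operatorname{Var}(\operatorname{av}\hat F)=O(1/m)$, by the Gaussian Poincaré inequality.

## 5 CONCLUSION

For ferromagnets, local denoising requires neither correlation decay nor small boundaries. It follows from the convexity of sequential sampling. Under bounded degree and uniform coupling, the remaining nonlocal choice is a phase, and the low Laplacian modes determine it.

The results have four main limitations:

- Errors are averaged over sites.
- The generation bounds use the denoiser (2), which is built from the potentials. We do not prove them for a denoiser trained by regression.
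- The radius in Theorem 7 is independent of $m$ but grows very quickly as $\delta\to0$.
- We do not bound the cost of computing $H$ or of learning the global stage.

## A PROOFS

### A.1 Auxiliary Statements

**Lemma 1 (Shifts).** *If $\nu$ has mean $n$ and $\mathrm{KL}(\nu\|\mu_{t,y})\le\alpha m$, then for every $h>0$,*
$$\|(n-d^*(t,y+h))_+\|_1\le\alpha/h,\qquad\|(d^*(t,y-h)-n)_+\|_1\le\alpha/h.$$
*For $\nu=\mu_{t,y+v}$ one may take $\alpha=\|v\|_1$.*

*Proof.* Let $S=\{q:n_q>d^*(t,y+h)_q\}$. By (F4), then convexity of $\psi_t$, then (F1),
$$h\sum_{q\in S}n_q-\alpha m\le\psi_t(y+h\mathbf 1_S)-\psi_t(y)\le h\sum_{q\in S}d^*(t,y+h\mathbf 1_S)_q\le h\sum_{q\in S}d^*(t,y+h)_q.$$
This is the first inequality, and the second is symmetric. For the last claim, the two relative entropies between $\mu_{t,y+v}$ and $\mu_{t,y}$ sum to $m\langle v,d^*(t,y+v)-d^*(t,y)\rangle\le m\|v\|_1$. □

**Lemma 2 (Response).** *If $\theta$ is convex and differentiable on $\mathbb R$ with $\theta(0)=0$, then for $h>0$,*
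$$\theta'(h)-\theta'(-h)\le[\theta(2h)+\theta(-2h)]/h.$$

*Proof.* Add the inequalities $h\theta'(h)\le\theta(2h)-\theta(h)$ and $-h\theta'(-h)\le\theta(-2h)-\theta(-h)$, and use $\theta(h)+\theta(-h)\ge0$. □

**Lemma 3 (Phases).** *Let $M(g)=\mathbb E\,d^*(\epsilon,\epsilon g+\sqrt\epsilon\zeta)$. For all $g,g'\in\mathbb R^V$:*

*(i) $R(g\vee g')^2+R(g\wedge g')^2\le R(g)^2+R(g')^2$;*

*(ii) $\|M(g)-g\|\le R(g)$;*

*(iii) $|R(g)-R(g')|\le\|g-g'\|$.*

*Proof.* The density of $Y_\epsilon$ gives
$$R(g)^2=\|g\|^2-\frac2{\epsilon m}\mathbb E\,\psi_\epsilon(\epsilon g+\sqrt\epsilon\zeta).$$
Part (i) follows from supermodularity of $\psi_\epsilon$. Convexity of $\psi_\epsilon$ gives, for every $v$,
$$0\le R(g+v)^2\le R(g)^2+2\langle g-M(g),v\rangle+\|v\|^2.$$
Taking $v=M(g)-g$ proves (ii). By (ii), the right side is at most $(R(g)+\|v\|)^2$, which proves (iii). □

Parts (ii) and (iii) imply that for every scalar $\beta>0$,
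$$\operatorname{av}M(g+\beta)\le\operatorname{av}g+2\beta+R(g),\qquad \operatorname{av}M(g-\beta)\ge\operatorname{av}g-2\beta-R(g).\tag{8}$$

### A.2 Proof of Theorem 1 and Corollary 2

Every posterior is itself a ferromagnet, so we argue for $\mu$. Fix an order of the sites.

*Step 1: variational formula.* Let $b$ be a $\{0,1\}$-valued policy with law $\nu_b$, and put $p_i=\mathbb P(b_i=1\mid\ell_j,\ j<i)$. Among events of probability $p$, the integral of a logistic variable is largest on its upper tail. There it equals
$$\int_{1-p}^1\log\frac x{1-x}\,dx=-p\log p-(1-p)\log(1-p).$$
Write $\mathrm{Ent}$ for Shannon entropy. The earlier bits are functions of the earlier logistic variables, so
$$\mathbb E[\ell_ib_i]\le\mathrm{Ent}(b_i\mid\ell_j,\ j<i)\le\mathrm{Ent}(b_i\mid b_j,\ j<i).$$
Summing over $i$ gives
$$\Phi(b)\le\mathbb E\,\Theta(b)+\mathrm{Ent}(\nu_b)=\log Z-\mathrm{KL}(\nu_b\|\mu).\tag{9}$$

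Define $b^*$ recursively by setting $b_i^*=1$ when $\ell_i$ lies in its upper tail of probability $\mu(b_i=1\mid b_j=b_j^*,\ j<i)$. This policy has law $\mu$ and makes both entropy inequalities equalities. Hence $\Phi(b^*)=\log Z$.

*Step 2: rounding.* For $u\in\mathcal C$ and $x\in(0,1)$, the family $b^x=\mathbf 1\{u>x\}$ is a $\{0,1\}$-valued policy. We have
$$u_i=\int_0^1b_i^x\,dx,\qquad |u_i-u_j|=\int_0^1|b_i^x-b_j^x|\,dx,$$
so $\Phi(u)=\int_0^1\Phi(b^x)\,dx$. The mixture $\nu_u=\int_0^1\nu_{b^x}\,dx$ has bit means $\mathbb Eu_i$. By (9) and convexity of relative entropy,
$$0\le\mathrm{KL}(\nu_u\|\mu)\le\log Z-\Phi(u).\tag{10}$$

*Step 3: convergence.* Cauchy–Schwarz and $(u_i-u_j)^2\le2u_i^2+2u_j^2$ give $|Q(u,s)|\le\|u\|_\rho\|s\|_c$. Therefore, for $z=(u,s)$, the quadratic form
$$\|z\|_*^2=\|u\|_\rho^2+\|s\|_c^2-2Q(u,s)$$
lies between $0$ and $(\|u\|_\rho+\|s\|_c)^2$. The optimality conditions in (1) state that, for all admissible $u$ and $s$,
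$$
\begin{aligned}
\Gamma(u,s^n)-\Gamma(u^{n+1},s^n)&\le\langle u^{n+1}-u^n,\,u-u^{n+1}\rangle_\rho,\\
Q(2u^{n+1}-u^n,\,s-s^{n+1})&\le\langle s^{n+1}-s^n,\,s-s^{n+1}\rangle_c.
\end{aligned}
$$
Add them, and subtract $Q(u-u^{n+1},s^{n+1}-s^n)+Q(u^{n+1}-u^n,s-s^{n+1})$ from both sides. This yields
$$
\begin{aligned}
\Gamma(u,s^{n+1})-\Gamma(u^{n+1},s)&\le\langle z^{n+1}-z^n,\,z-z^{n+1}\rangle_*\\
&\le\tfrac12\|z-z^n\|_*^2-\tfrac12\|z-z^{n+1}\|_*^2.
\end{aligned}
$$
Average over $n=0,\dots,r-1$ and put $\bar s=\frac1r\sum_{n=1}^r s^n$. Since $\Gamma$ is affine in each argument,
$$\Gamma(u,\bar s)-\Gamma(\bar u,s)\le\frac{\|z-z^0\|_*^2}{2r}.$$

Take $u=b^*$, and let $s$ minimize $\Gamma(\bar u,\cdot)$. The left side is then at least $\log Z-\Phi(\bar u)$. Since $\sum_i\rho_i\le2Jm$, we have $\|u-u^0\|_\rho^2\le Jm/2$, and also $\|s\|_c^2\le Jm$. Hence
$$\log Z-\Phi(\bar u)\le\frac{(1+2^{-1/2})^2Jm}{2r}\le\gamma m.\tag{11}$$

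Mix the laws $\nu_{\bar u}$ over the order of the sites. By (10) and (11), the resulting law has mean (2) and relative entropy at most $\gamma m$. Lemma 1 then gives (5).

*Step 4: locality.* In the dual update, $s_{ij}^{n+1}$ is obtained by clipping
$$s^n_{ij}+\tfrac12\big[(2u_i^{n+1}-u_i^n)-(2u_j^{n+1}-u_j^n)\big]$$
to $[-1,1]$. The set $\mathcal C$ is a product of sets $\mathcal C_q$, one for each site. The primal update at $q$ is the projection onto $\mathcal C_q$ of the vector
$$v_i=u_i^n+\rho_i^{-1}\Big(a_i+\ell_i-\sum_j\pm\, c_{ij}s^n_{ij}\Big),\qquad i=(q,1),\dots,(q,K),$$
where each sign records the orientation of the pair.

Suppose $v$ depends only on the logistic variables at the sites of a set $N\ni q$. By independence, conditional expectation given those variables maps $\mathcal C_q$ into itself. It also fixes $v$ and does not increase distances. The projection is unique, so it is fixed by this conditional expectation. It can therefore be computed from the variables in $N$ and their relative order.

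By induction, $u^n$ at $q$ depends only on the logistic variables, order and one-site potentials in $N(q,n-1)$, and on the pair potentials of edges meeting that ball. This proves the locality of $D_r$. The coefficients $a_i$ of $\mu_{t,y}$ are affine in $(t,y)$ and projections are nonexpansive, so $D_r$ is Lipschitz.

Finally, $\Phi(\bar u)$ is a sum of site terms and edge terms. Assign to $q$ its site term and half of each incident edge term, and average over the order. The result is a function $\varphi$ of the marked ball $N(q,r+1)$. Corollary 2 follows from (10) and (11). □

### A.3 Proof of Theorem 3

The variable $d_r^*(q)$ is the $L^2$ projection of $d^*(t,Y_t)_q$ onto functions of $Y_t(N(q,r))$, and $D_r(t,Y_t)_q$ is such a function. All values lie in $[0,1]$, so the first inequality follows.

Let $p_t$ be the Lebesgue density of $Y_t$. By Jensen's inequality, $\mathbb E\log[p_t(Y_t+h)/p_t(Y_t)]\le0$ for every scalar $h$. Substituting $\log p_t(y)=\psi_t(y)-m\|y\|^2/(2t)+\text{const}$ gives
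$$\theta(h):=\frac1m\mathbb E\big[\psi_t(Y_t+h)-\psi_t(Y_t)\big]-h\,\mathbb E\operatorname{av}F\le\frac{h^2}{2t}.$$
Lemma 2 yields $\mathbb E\,\omega_t(Y_t,h)=\theta'(h)-\theta'(-h)\le4h/t$.

By (F1), $d^*(t,y)$ lies between $d^*(t,y-h)$ and $d^*(t,y+h)$. Hence (5) gives
$$\mathbb E\|D_r(t,Y_t)-d^*(t,Y_t)\|_1\le\frac{4h}t+\frac{2\gamma}h.$$
Take $h=\sqrt{\gamma t/2}$. □

### A.4 Proof of Theorem 4

*Step 1: comparison processes.* Put
$$e_t^+=\big(D_r(t,\hat Y_t)-d^*(t,\hat Y_t+h)\big)_+,\qquad e_t^-=\big(d^*(t,\hat Y_t-h)-D_r(t,\hat Y_t)\big)_+.$$
These processes are adapted. By (5), $\|e_t^\pm\|^2\le\|e^\pm_t\|_1\le\gamma/h$ on every path.

Using the Brownian motion of (3), let $Y$ solve $dY=d^*(t,Y)\,dt+dW$ with $Y_\epsilon=y$, and let
$$dZ^\pm=\big(d^*(t,Z^\pm)\pm e_t^\pm\big)\,dt+dW,\qquad Z^\pm_\epsilon=y\pm h.$$
Let $X$ be either $Y$ or $\hat Y+h$. Then $X_\epsilon\le Z^+_\epsilon$, and the drift of $X$ is at most $d^*(t,X)+e^+_t$. Since $d^*(t,\cdot)$ preserves order and is Lipschitz, the function $x(t)=\max_q(X_t-Z_t^+)_{q,+}$ satisfies $x(t)\le C\int_\epsilon^tx(s)\,ds$ for some finite $C$. Hence $x=0$. Together with the symmetric argument, this gives
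$$Z^-\le Y\wedge(\hat Y-h),\qquad Y\vee(\hat Y+h)\le Z^+.$$
Both $\hat F$ and $d^*(T,Y_T)$ therefore lie between $d^*(T,Z_T^-)-e_T^-$ and $d^*(T,Z_T^+)+e_T^+$. Consequently
$$\|\hat F-d^*(T,Y_T)\|_1\le\operatorname{av}\big[d^*(T,Z_T^+)-d^*(T,Z_T^-)\big]+2\gamma/h.\tag{12}$$

*Step 2: their means.* By Girsanov's theorem and data processing, the law of $Z_T^+$ has relative entropy at most
$$\frac m2\,\mathbb E\int_\epsilon^T\|e_t^+\|^2dt\le\frac{T\gamma m}{2h}$$
with respect to the law at time $T$ of the exact process started from $y+h$. Apply the kernel $z\mapsto\mu_{T,z}$ to both laws. By (F2), the second becomes $\mu_{\epsilon,y+h}$. The first becomes a law with mean $\mathbb E\,d^*(T,Z_T^+)$. Lemma 1 gives
$$\mathbb E\operatorname{av}d^*(T,Z_T^+)\le\operatorname{av}d^*(\epsilon,y+2h)+\frac{T\gamma}{2h^2}.$$
The symmetric bound holds for $Z^-$. So the expectation of (12) is at most the sum of the first three terms of (6).

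*Step 3: stopping.* Draw $F$ from $\mu_{T,Y_T}$. By (F2), $F\sim\mu_{\epsilon,y}$, and the estimator $(Y_T-y)/(T-\epsilon)$ has mean squared error $1/(T-\epsilon)$ per site. The posterior mean does at least as well, so $\mathbb E\|F-d^*(T,Y_T)\|_1\le(T-\epsilon)^{-1/2}$. □

### A.5 Proof of Corollary 5

(i) Let $A=(S,F|_S)$ and $X=\sum_qF_q(1-\mathbf 1_{q\in S}/p)$. The variable $X$ differs from $\sum_qF_q$ by a function of $A$. Hence, for
$$\theta(h)=\frac1m\mathbb E\log\mathbb E[e^{hX}\mid A],$$
the difference $\theta'(h)-\theta'(-h)$ is the expected response of the conditional field, normalized by $m$.

Given $F$, the summands of $X$ are independent and centered. Each has absolute value at most $1/p$ and variance at most $1/p$. Jensen's inequality and the bound $e^x\le1+x+x^2$ for $|x|\le1$ give $\theta(h)\le h^2/p$ for $|h|\le p$. By Lemma 2, the expected response to the tilt $2h$ is at most $16h/p$ when $h\le p/4$.

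Apply Theorem 4 to the conditional field on $V\setminus S$. Its total coupling is at most $Jm$ and it has at most $m$ sites, so (11) and the resulting bounds hold with all sums normalized by $m$. For $h\le\min\{1,p/4\}$ and $T\ge1$, the expected error is at most
$$\frac{16h}p+\frac{3T\gamma}{h^2}+\frac1{\sqrt T}.$$
With $h=p\delta/64$ and the stated $T$ and $r$, these terms are at most $\delta/4$, $\delta/2$ and $\delta/4$.

(ii) The function $z\mapsto\operatorname{av}d^*(0,z)$ takes values in $[0,1]$, so $\int_0^1\omega_0(z,2h)\,dz\le4h$. Apply Theorem 4 with the same $h$. □

### A.6 Proof of Proposition 6

We may assume $\tau_0\le1$. For $g,g'\in\mathcal P$, put
$$w=M(g)-M(g\wedge g'),\qquad w'=M(g')-M(g\wedge g').$$
Both are nonnegative by (F1). By Lemma 3, $R(g\wedge g')\le\sqrt2\tau$, and therefore
$$\|w-(g-g')_+\|\le\tfrac52\tau,\qquad\|w'-(g'-g)_+\|\le\tfrac52\tau.$$
The two positive parts have disjoint supports. It follows that
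$$\|w\wedge w'\|_1\le5\tau,\qquad\|(w-w')-(g-g')\|_1\le5\tau.\tag{13}$$

*Step 1: a Harnack inequality.* Under $\mu_{\epsilon,y}$, the conditional law of $F_q$ given the other sites is its conditional law under $\mu$, exponentially tilted by a function with oscillation at most $|y_q|+\epsilon/2$. Along the tilt, the derivative of the mean is a covariance, so the mean moves by at most a quarter of this oscillation.

For $y\ge y'$ and $qq'\in\mathcal E$, the coupling in (F1) and Assumption 2 thus give
$$d^*(\epsilon,y)_q-d^*(\epsilon,y')_q\ge\kappa\big[d^*(\epsilon,y)_{q'}-d^*(\epsilon,y')_{q'}\big]-\tfrac14\big(|y_q|+|y'_q|+\epsilon\big).$$
Take $y=\epsilon g+\sqrt\epsilon\zeta$ and $y'=\epsilon(g\wedge g')+\sqrt\epsilon\zeta$, and average over $\zeta$. Since $\sqrt\epsilon\le\tau\le1$, we obtain $w_q\ge\kappa w_{q'}-2\tau$.

Hence $\tilde w=w+4\tau$ satisfies $\tilde w_q\ge\frac\kappa2\tilde w_{q'}$ across every edge. The same holds for $\tilde w'=w'+4\tau$.

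*Step 2: a slowly varying sign.* For $\Lambda>0$, let $\chi$ be the function $\Lambda^{-1}\log(\tilde w/\tilde w')$ clipped to $[-1,1]$. By Step 1, $\chi$ changes by at most $2\Lambda^{-1}\log(2/\kappa)$ across an edge. The Laplacian is at least $\lambda$ on the range of $I-\Pi$, and there are at most $md_{\max}/2$ edges. Hence
$$\|\chi-\Pi\chi\|\le\frac{\log(2/\kappa)}\Lambda\sqrt{\frac{2d_{\max}}\lambda}.$$
Choose $\Lambda$ so that the right side equals $\beta/2$.

The function $\chi$ has the sign of $w-w'$. Wherever $|\chi|<1$, we have $|w-w'|\le e^\Lambda(\tilde w\wedge\tilde w')$. Therefore, at every site,
$$|w-w'|\le\chi\,(w-w')+e^\Lambda(\tilde w\wedge\tilde w').$$
Averaging and using (13),
$$
\begin{aligned}
\|g-g'\|_1&\le\langle\chi,g-g'\rangle+(10+9e^\Lambda)\tau\\
&\le\|\Pi(g-g')\|+\frac\beta2+(10+9e^\Lambda)\tau.
\end{aligned}
$$
Take $\tau_0=\min\{1,\beta/(20+18e^\Lambda)\}$. □

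### A.7 Proof of Theorem 7

Set $\beta=\delta/20$, $\tau=\min\{\tau_0,\beta^2\}$ and $\eta=\tau^4$, with $\tau_0$ from Proposition 6. Write $w_A=\mathcal W_2(\mathcal L(\hat A_0),\mathcal L(A_0))$.

*Step 1: choice of the starting time.* The function $v(t)=\mathbb E\|d^*(t,Y_t)\|^2$ is nondecreasing with values in $[0,1]$. Let $\epsilon_k=\eta(\eta/2)^{k-1}$. The intervals $[\eta\epsilon_k,2\epsilon_k]$ have disjoint interiors. So for some $k\le\lceil\eta^{-2}\rceil$, the times $\epsilon=\epsilon_k$ and $t_0=\eta\epsilon$ satisfy
$$v(2\epsilon)-v(t_0)\le\eta^2.$$
Note that $\epsilon\le\tau^2$, and that $\epsilon$ is bounded below in terms of $\eta$ alone.

Let $Y'=t_0F+\sqrt{t_0}\,\zeta'$ be a second observation with independent noise, and put $\xi=\mathbb E[F\mid Y']$. Given $Y'$ and the path of $Y$ up to time $t$, the posterior mean is $\tilde d_t=d^*(t_0+t,Y'+Y_t)$. For $t\le\epsilon$,
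$$\mathbb E\|\tilde d_t-\xi\|^2=v(t_0+t)-v(t_0)\le\eta^2.$$
By (F2),
$$Y_\epsilon=\epsilon\xi+W_\epsilon+E,\qquad E=\int_0^\epsilon(\tilde d_t-\xi)\,dt,\qquad\mathbb E\|E\|\le\epsilon\eta,\tag{14}$$
where $W_\epsilon\sim\mathcal N(0,\epsilon I)$ is independent of $Y'$.

*Step 2: $\xi$ is usually a phase.* The gradient of $\psi_\epsilon$ lies in $[0,1]^V$. Hence (14) and (F3) give
$$\frac1m\mathbb E\,\psi_\epsilon(\epsilon\xi+W_\epsilon)\ge\frac12\int_0^\epsilon v(t)\,dt-\epsilon\eta\ge\frac{\epsilon-t_0}2\,v(t_0)-\epsilon\eta.$$
Since $\mathbb E\|\xi\|^2=v(t_0)\le1$, the formula for $R$ in the proof of Lemma 3 yields
$$\mathbb E\,R(\xi)^2\le3\eta,\qquad\mathbb P(\xi\notin\mathcal P)\le3\tau^2<1.\tag{15}$$
In particular, $\mathcal P$ is nonempty and compact.

*Step 3: the residual is nearly orthogonal to the decoded phase.* Couple $\hat A_0$ optimally with $A_0=S_LF$, independently of the observation noises, and put $G=H(\hat A_0)$. We claim that
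$$\mathbb E\langle\Pi(F-\xi),G-\xi\rangle\le2\tau+\eta.\tag{16}$$
The term $\mathbb E\langle\Pi(F-\xi),\xi\rangle$ vanishes, because $\xi=\mathbb E[F\mid Y']$.

Let $X=\epsilon G+\sqrt\epsilon\zeta''$ with fresh noise, and put $\tilde G=\mathbb E[G\mid X]$. Since $G\in\mathcal P$,
$$I(G;X)\le\mathbb E\,\mathrm{KL}\big(\mathcal N(\epsilon G,\epsilon I)\,\|\,\mathcal L(Y_\epsilon)\big)\le\tfrac12\epsilon m\tau^2.$$
The integrand in (F3) is nonincreasing, so $\mathbb E\|G-\tilde G\|^2\le\tau^2$. Replacing $G$ by $\tilde G$ in (16) therefore costs at most $\tau$.

By (14), $\epsilon(F-\xi)=W_\epsilon+E-B_\epsilon$. We pair each term with $\Pi\tilde G$.

- The noise $B_\epsilon$ is independent of $\tilde G$ and contributes zero.
- The term $E$ contributes at most $\epsilon\eta$.
- For fixed $g\in[0,1]^V$, the variable $\langle W_\epsilon,\Pi g\rangle$ is centered Gaussian with variance at most $\epsilon/m$. Apply (F4) to the joint law of $(W_\epsilon,\tilde G)$ and the product of its marginals. Since $I(W_\epsilon;\tilde G)\le I(G;X)$, this gives
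$$\mathbb E\langle W_\epsilon,\Pi\tilde G\rangle\le\sqrt{2(\epsilon/m)\,I(G;X)}\le\epsilon\tau.$$

Dividing by $\epsilon$ proves (16).

*Step 4: the decoder recovers $\xi$.* If $\xi\in\mathcal P$, then $|S_LG-\hat A_0|\le|S_L\xi-\hat A_0|$ by the definition of $H$. Expand the squares in that case, and use $\|G-\xi\|\le1$ and $\|F-\xi\|\le1$ otherwise. In both cases,
$$\|\Pi(G-\xi)\|^2\le2|\hat A_0-A_0|\,\|\Pi(G-\xi)\|+2\langle\Pi(F-\xi),G-\xi\rangle+3\cdot\mathbf 1_{\xi\notin\mathcal P}.$$
Let $x^2=\mathbb E\|\Pi(G-\xi)\|^2$. By (15) and (16),
$$x^2\le2w_Ax+4\tau+2\eta+9\tau^2\le2w_Ax+5\tau,$$
so $x\le2w_A+3\beta$. Proposition 6 and (15) now give
$$\mathbb E\|G-\xi\|_1\le x+\beta+3\tau^2\le2w_A+5\beta.\tag{17}$$

*Step 5: initialization.* Resample $G$ from its conditional law given $Y'$, using fresh randomness. This preserves the law of $G$ and the bound (17), and it makes $W_\epsilon$ independent of $(\xi,G)$. Thus $\hat Y_\epsilon=\epsilon G+W_\epsilon$ has the law prescribed by (4).

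For any $y,y'$, (F1) lets us compare $\mu_{\epsilon,y}$ and $\mu_{\epsilon,y'}$ through either $\mu_{\epsilon,y\vee y'}$ or $\mu_{\epsilon,y\wedge y'}$. Averaging the two triangle inequalities gives
$$\mathcal W_1(\mu_{\epsilon,y},\mu_{\epsilon,y'})\le\operatorname{av}\big[d^*(\epsilon,y\vee y')-d^*(\epsilon,y\wedge y')\big].$$

By (14), $Y_\epsilon\vee\hat Y_\epsilon\le\epsilon(\xi\vee G)+W_\epsilon+E_+$. Apply (F1), then Lemma 1 with $v=E_+$ and $h=\epsilon\beta$, then (8), Lemma 3(i) and (15):
$$
\begin{aligned}
\mathbb E\operatorname{av}d^*(\epsilon,Y_\epsilon\vee\hat Y_\epsilon)&\le\mathbb E\operatorname{av}M\big((\xi\vee G)+\beta\big)+\eta/\beta\\
&\le\mathbb E\operatorname{av}(\xi\vee G)+2\beta+\sqrt{3\eta}+\tau+\eta/\beta\\
&\le\mathbb E\operatorname{av}(\xi\vee G)+3\beta.
\end{aligned}
$$
The symmetric bound holds for the minimum. Since $\mathbb E\,\mu_{\epsilon,Y_\epsilon}=\mu$, we conclude from (17) that
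$$\mathcal W_1\big(\mathbb E\,\mu_{\epsilon,\hat Y_\epsilon},\,\mu\big)\le\mathbb E\|G-\xi\|_1+6\beta\le2w_A+11\beta.\tag{18}$$

*Step 6: the local stage.* Take $h=\epsilon\beta/2$ and $T=1+\beta^{-2}$. By (8),
$$\mathbb E\,\omega_\epsilon(\hat Y_\epsilon,2h)=\mathbb E\operatorname{av}\big[M(G+\beta)-M(G-\beta)\big]\le4\beta+2\tau\le5\beta.$$
Choose $r$ so that $r\ge2JT/(\beta h^2)$ for each of the finitely many values of $\epsilon$ allowed in Step 1. This $r$ depends only on $\delta,\lambda,J,\kappa$ and $d_{\max}$. The remaining three terms of (6) then sum to at most $4\beta$.

Applying Theorem 4 conditionally on $\hat Y_\epsilon$ gives
$$\mathcal W_1\big(\mathcal L(\hat F),\,\mathbb E\,\mu_{\epsilon,\hat Y_\epsilon}\big)\le9\beta.$$
Adding (18), the total error is at most $2w_A+20\beta=2w_A+\delta$. □
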